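\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}

\title{On the Possible Minimizers of a Sum of Convex Functions:\\
A Proof Without Interpolation Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that each term in a sum of smooth convex functions is known
only through one minimizer and its constants of smoothness and strong
convexity. Zamani, Glineur and Hendrickx showed that a single
inequality describes the points at which the sum can be minimal.

We prove their theorem directly from the definitions. Each summand is
assigned one rectangle. Comparing function values at its corners shows
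that the inequality is necessary, and a quadratic with axes along its
sides shows that it is sufficient. No interpolation theorem or
induction is needed.

The same lemma covers sums with one nonsmooth term and leads to the
tight bounds for summand minimizers in a ball.
\end{abstract}

\section{Introduction}

This note is concerned with the problem
\begin{equation}\label{P}
\textstyle\min_{x\in\R^n}\ \sum_{i\in[m]} f_i(x),
\end{equation}
in which the convex functions $f_i$ are not available. For each of
them we are told a minimizer $x_i^\star$, a strong convexity constant
$\mu_i$ and a smoothness constant $L_i$. The question, which comes from
distributed optimization, is which points can then solve \eqref{P}.

\smallskip
Kuwaranancharoen and Sundaram \cite{KS18,KS23} treat two strongly
convex summands whose gradients at the solution obey a given bound,
and they use quadratics to exhibit possible solutions. Hendrickx and
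Rabbat \cite{HR20} estimate the norm of the solution when the summands
are smooth and strongly convex and the points $x_i^\star$ lie in a ball.

Zamani, Glineur and Hendrickx \cite[Theorem~4.1]{ZGH} answer the
question exactly for any number of smooth summands. Their proof starts
from the interpolation theorem of Taylor, Hendrickx and Glineur
\cite[Theorem~4]{THG}, which rests on Fenchel conjugation. They
eliminate the function values, find that the possible gradients of
each summand fill a ball, and then eliminate the gradients by
induction on these balls.

We know of no other published proof, but known results shorten this
one. The gradient lies in the ball by the cocoercivity inequality
\cite[Theorem~2.1.12]{Nes}. Every point of the ball is reached by a
quadratic, by a special case of a theorem of Bousselmi, Hendrickx and
Glineur \cite[Theorem~3.3]{BHG}. Finally, the induction can be replaced
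by the formula for a Minkowski sum of balls. This route still
determines the whole set of possible gradients, by two separate
arguments, and needs a third to add these sets.

\smallskip
The proof given here uses none of these results. It works along a
single direction, fixed by the data and common to all summands, and it
obtains both implications from one orthogonal splitting of a vector.
Section~\ref{Sec.pre} presents the splitting. The auxiliary points it
uses appear in work of Berger, Absil, Jungers and Nesterov \cite{BAJN}
on a different question. Section~\ref{Sec.main} proves
\cite[Theorem~4.1]{ZGH} in full, followed by its variants with a
nonsmooth or a known summand. Section~\ref{Sec.ball} recovers the
bounds of \cite{ZGH} for minimizers in a ball. We do not revisit the
separate setting of two nonsmooth summands with bounded subgradients
\cite[Proposition~3.3 and Theorem~3.4]{ZGH}.

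\section{Preliminaries and a Rectangle Lemma}\label{Sec.pre}

\subsection{Notations and Definitions}

We work in Euclidean space $\R^n$ and keep the notation of \cite{ZGH},
with $[m]=\{1,\dots,m\}$. For $0\le\mu<L<\infty$, the class
$\M_{\mu,L}(y)$ consists of the differentiable functions
$f:\R^n\to\R$ such that $f-\frac{\mu}{2}\|\cdot\|^2$ is convex,
$\nabla f$ is $L$-Lipschitz, and $y$ minimizes $f$. In the class
$\M_{\mu,\infty}(y)$, the conditions on the gradient are dropped and
$f:\R^n\to(-\infty,\infty]$ is required to be closed and proper. We put
$L^\pm=\frac{L\pm\mu}{2}$ and $L_i^\pm=\frac{L_i\pm\mu_i}{2}$.

Given the data $(x_i^\star,\mu_i,L_i)_{i\in[m]}$, we call $x^\star$ a
\emph{potential minimizer} if it solves \eqref{P} for at least one
choice of functions $f_i\in\M_{\mu_i,L_i}(x_i^\star)$.

When $L<\infty$, every $f\in\M_{\mu,L}(y)$ satisfies
\begin{equation}\label{quad}
\tfrac{\mu}{2}\|h\|^2\le f(z+h)-f(z)-\langle\nabla f(z),h\rangle
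\le\tfrac{L}{2}\|h\|^2
\end{equation}
for all $z,h\in\R^n$. The left inequality says that
$f-\frac{\mu}{2}\|\cdot\|^2$ lies above its tangent at $z$. The right
one follows by integrating
$\langle\nabla f(z+\tau h)-\nabla f(z),h\rangle\le L\tau\|h\|^2$ over
$\tau\in[0,1]$.

\subsection{The Rectangle Lemma}

The next lemma tells how small the slope of a summand can be in a
given direction.

\smallskip
\begin{lemma}\label{Lem}
Let $0\le\mu<L<\infty$ and $x,y,u\in\R^n$ with $\|u\|=1$. Put $d=x-y$
and
\[
g(t)=L^+d-tL^-\|d\|\,u .
\]
\begin{itemize}
\item[(i)] Every $f\in\M_{\mu,L}(y)$ satisfies
$\langle\nabla f(x),u\rangle\ge\langle g(1),u\rangle$.
\item[(ii)] For each $t\in[0,1]$, some quadratic $f\in\M_{\mu,L}(y)$
satisfies $\nabla f(x)=g(t)$.
\end{itemize}
\end{lemma}

\smallskip
\begin{proof}
Translate so that $y=0$ and $x=d$, and set
\[
p=\tfrac12\big(d+\|d\|u\big),\qquad q=\tfrac12\big(d-\|d\|u\big).
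\]
Then $p+q=d$, $p-q=\|d\|u$ and $\langle p,q\rangle=0$; see
Figure~\ref{fig}. In particular,
\begin{equation}\label{split}
g(t)=(L^+-tL^-)\,p+(L^++tL^-)\,q,
\end{equation}
and $g(1)=\mu p+Lq$.

(i) Let $v=\nabla f(d)$. Since $\nabla f(0)=0$, the bounds
\eqref{quad} at $z=0$ and at $z=d$ give
\begin{gather*}
f(0)+\tfrac{\mu}{2}\|p\|^2\le f(p)
 \le f(d)-\langle v,q\rangle+\tfrac{L}{2}\|q\|^2,\\
f(d)-\langle v,p\rangle+\tfrac{\mu}{2}\|p\|^2\le f(q)
 \le f(0)+\tfrac{L}{2}\|q\|^2.
\end{gather*}
When the two lines are added, the function values cancel:
\[
\langle v,p-q\rangle\ge\mu\|p\|^2-L\|q\|^2=\langle g(1),p-q\rangle .
\]
Now divide by $\|d\|$. (If $d=0$, both sides of (i) are zero.)

(ii) Let $P$ be the orthogonal projection onto the span of $p$, so that
$Pd=p$. The symmetric matrix
\[
A=(L^+-tL^-)P+(L^++tL^-)(I-P)
\]
has its eigenvalues in $[\mu,L]$, and $Ad=g(t)$ by \eqref{split}. Take
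$f(z)=\frac12\langle Az,z\rangle$.
\end{proof}

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=1.1]
\coordinate (O) at (0,0);
\coordinate (P) at (2.4,1.2);
\coordinate (D) at (1.8,2.4);
\coordinate (Q) at (-0.6,1.2);
\draw (O) -- node[below right] {$\mu$} (P);
\draw (P) -- node[above right] {$L$} (D);
\draw (D) -- node[above left] {$\mu$} (Q);
\draw (Q) -- node[below left] {$L$} (O);
\draw[dashed,->,shorten >=3pt] (Q) -- node[above] {$\|d\|u$} (P);
\fill (O) circle (1.2pt) node[below] {$0$};
\fill (P) circle (1.2pt) node[right] {$p$};
\fill (D) circle (1.2pt) node[above] {$d$};
\fill (Q) circle (1.2pt) node[left] {$q$};
\end{tikzpicture}
\caption{The rectangle of Lemma~\ref{Lem}. The slope at $d$ in the
direction $u$ is least when the curvatures along the sides are as
marked.}
\label{fig}
\end{figure}

\smallskip
Both halves of the lemma have antecedents. Part (i), taken over all
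$u$, is equivalent to \cite[Theorem~2.1.12]{Nes} with one of the two
points a minimizer. The device of adding four Taylor bounds at the
points $\frac12(d\pm\alpha u)$ is used in
\cite[Theorems~4.1 and~4.2]{BAJN} and by D.~and G.~Wachsmuth
\cite[Lemma~2.1]{WW}, who take $u$ along a difference of gradients in
order to bound its norm. In part (ii) we have $A=L^+I+tL^-(I-2P)$, and
$I-2P$ is a Householder reflection \cite{Hou} when $p\ne0$. What we add
is that one rectangle gives both parts, and that one direction $u$
serves all the summands.

\section{Minimizers of a sum of $m$ convex functions}\label{Sec.main}

Here is the main theorem. The case $m=2$, which is
\cite[Proposition~3.1]{ZGH}, needs no separate treatment.

\smallskip
\begin{theorem}\label{Main}
(\cite[Theorem~4.1]{ZGH}) Suppose that $x_i^\star\in\R^n$ and
$0\le\mu_i<L_i<\infty$ for $i\in[m]$. The potential minimizers are
exactly the points $x^\star\in\R^n$ with
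\begin{equation}\label{ineq}
\Big\|\sum_{i\in[m]}(L_i+\mu_i)\,d_i\Big\|
\le\sum_{i\in[m]}(L_i-\mu_i)\|d_i\|,
\end{equation}
where $d_i=x^\star-x_i^\star$.
\end{theorem}

\smallskip
\begin{proof}
Put $s=\sum_i L_i^+d_i$ and $r=\sum_i L_i^-\|d_i\|$, so that
\eqref{ineq} reads $\|s\|\le r$. Choose a unit vector $u$ with
$s=\|s\|u$. The vectors $g_i(t)=L_i^+d_i-tL_i^-\|d_i\|u$ of
Lemma~\ref{Lem} satisfy
\begin{equation}\label{sum}
\textstyle\sum_i g_i(t)=(\|s\|-tr)\,u .
\end{equation}
If $x^\star$ solves \eqref{P}, then part (i) gives
\[
\textstyle 0=\sum_i\langle\nabla f_i(x^\star),u\rangle
\ge\sum_i\langle g_i(1),u\rangle=\|s\|-r .
\]
Conversely, if $\|s\|\le r$, pick $t\in[0,1]$ with $\|s\|=tr$. By
\eqref{sum}, the sum of the convex quadratics from part (ii) has zero
gradient at $x^\star$, so $x^\star$ minimizes it.
\end{proof}

\smallskip
The proof also shows that every potential minimizer is realized by
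explicit quadratics, whose Hessians are multiples of the identity up to
a term of rank at most one.

\bigskip
The rest of this note applies the same lemma to other results of
\cite{ZGH}, and we keep the notation $d_i$ and $g_i(t)$. The first
allows one nonsmooth summand. It is obtained in \cite{ZGH} by letting
$L_m$ tend to infinity; here we only change the direction $u$.

\smallskip
\begin{proposition}\label{Nonsmooth}
(\cite[Corollary~4.2]{ZGH}) Suppose that $0\le\mu_i<L_i<\infty$ for
$i<m$ and that $0\le\mu_m<L_m=\infty$. The potential minimizers are
exactly the points $x^\star$ with
\begin{equation}\label{ineq2}
\mu_m\|d_m\|^2+\sum_{i<m}L_i^+\langle d_i,d_m\rangle
\le\sum_{i<m}L_i^-\|d_i\|\|d_m\|.
\end{equation}
\end{proposition}

\smallskip
\begin{proof}
Choose a unit vector $u$ with $d_m=\|d_m\|u$, and put
$w=-\mu_md_m-\sum_{i<m}g_i(1)$. Then \eqref{ineq2} reads
$\langle w,d_m\rangle\ge0$. The point $x^\star$ solves \eqref{P} if and
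only if $v=-\sum_{i<m}\nabla f_i(x^\star)$ is a subgradient of $f_m$ at
$x^\star$.

Assume that it is. Since $0$ is a subgradient of $f_m$ at $x_m^\star$,
strong convexity and Lemma~\ref{Lem}(i) give
\[
\textstyle\mu_m\|d_m\|^2\le\langle v,d_m\rangle
\le-\sum_{i<m}\langle g_i(1),d_m\rangle,
\]
that is, $\langle w,d_m\rangle\ge0$.

Conversely, let $\langle w,d_m\rangle\ge0$. For $i<m$ take the
quadratics of Lemma~\ref{Lem}(ii) with $t=1$, and let
\[
f_m(x)=\tfrac{\mu_m}{2}\|x-x_m^\star\|^2
+\max\{0,\langle w,x-x_m^\star\rangle\}.
\]
This function belongs to $\M_{\mu_m,\infty}(x_m^\star)$. At $x^\star$
the maximum is attained by its second entry, so $\mu_md_m+w=v$ is a
subgradient there.
\end{proof}

\bigskip
Finally, let the sum contain an additional known differentiable convex
function $f_0$. In the proof of Theorem~\ref{Main}, add
$\nabla f_0(x^\star)$ to $s$ and to each sum of gradients. The
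criterion becomes
\[
\textstyle\big\|\nabla f_0(x^\star)+\sum_{i\in[m]}L_i^+d_i\big\|
\le\sum_{i\in[m]}L_i^-\|d_i\| .
\]
In the proof of Proposition~\ref{Nonsmooth}, subtract
$\nabla f_0(x^\star)$ from $v$ and $w$. The left side of \eqref{ineq2}
then gains the term $\langle\nabla f_0(x^\star),d_m\rangle$. These two
criteria are \cite[Proposition~4.3 and Corollary~4.4]{ZGH}.

\section{Bounds for summand minimizers in a ball}\label{Sec.ball}

For summand minimizers in a unit ball and a common condition number
$\kappa$, Hendrickx and Rabbat \cite[Theorem~1]{HR20} place the
solution within distance $1+\sqrt\kappa$ of the center. The sharp
bounds below are proved in \cite{ZGH} by combining quadratic
inequalities with suitable multipliers. We read them off the angle
under which the ball is seen from $x^\star$. Kuwaranancharoen and
Sundaram \cite[Lemma~B.5]{KS23b} use such angles to obtain a bound
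linear in $\kappa$.

\smallskip
\begin{theorem}\label{Ball}
(\cite[Theorems~5.1 and~5.2]{ZGH}) Let $0<\mu<L<\infty$ and
$\kappa=L/\mu$. Suppose that $\|x_i^\star-\bar x\|\le1$ for $i\in[m]$
and that $x^\star$ solves \eqref{P}.
\begin{itemize}
\item[(i)] If $f_i\in\M_{\mu,L}(x_i^\star)$ for all $i\in[m]$, then
\[
\|x^\star-\bar x\|\le\tfrac12\big(\sqrt\kappa+\tfrac1{\sqrt\kappa}\big).
\]
\item[(ii)] If $m\ge2$, $f_i\in\M_{\mu,L}(x_i^\star)$ for $i<m$, and
$f_m\in\M_{0,\infty}(x_m^\star)$, then
$\|x^\star-\bar x\|\le\sqrt{\kappa+1}$.
\end{itemize}
\end{theorem}

\smallskip
\begin{proof}
Take $\bar x=0$, and write $D=\|x^\star\|$ and
$\rho=\frac{\kappa-1}{\kappa+1}$. Both bounds exceed $1$, so we may
assume $D>1$, in which case no $d_i$ is zero. Let
$\theta=\arcsin(1/D)$. From $\|x^\star-d_i\|\le1$ we get
\[
\langle d_i,x^\star\rangle\ge\tfrac12\big(\|d_i\|^2+D^2-1\big)
\ge\|d_i\|\sqrt{D^2-1}.
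\]
As $\sqrt{D^2-1}=D\cos\theta$, each $d_i$ makes an angle of at most
$\theta$ with $x^\star$.

(i) Projecting onto $x^\star/D$ and using \eqref{ineq}, we obtain
\[
\textstyle\cos\theta\sum_i\|d_i\|\le\big\|\sum_id_i\big\|
\le\rho\sum_i\|d_i\| .
\]
Hence $D^{-2}=1-\cos^2\theta\ge1-\rho^2=4\kappa/(\kappa+1)^2$.

(ii) The angle between $d_i$ and $d_m$ is at most $2\theta<\pi$, so
\eqref{ineq2} gives $\cos2\theta\le\rho$. Hence
$2D^{-2}=1-\cos2\theta\ge1-\rho=2/(\kappa+1)$.
\end{proof}

\smallskip
Both bounds are attained for $m=n=2$. Place $x^\star$ at the stated
distance from $\bar x$, and let $x_1^\star,x_2^\star$ be the points
where the tangents from $x^\star$ touch the unit circle around
$\bar x$. Then \eqref{ineq}, respectively \eqref{ineq2}, holds with
equality, so $x^\star$ is a potential minimizer.

\section{Conclusions}

Whether a point can minimize a sum of smooth convex functions with
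given minimizers is decided by the slopes in one explicit direction.
The least slope of each summand is found from four function values,
and the same four points give the axes of a quadratic that attains it.
The argument relies on there being only two points of interest for each
summand. If data are prescribed at further points, quadratics need no
longer suffice, and the interpolation approach of \cite{ZGH} remains
the natural one.

\end{document}
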